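# On the price of re-estimating historical parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A study with historical estimates of some parameters may plug them in, ignore them, or combine them with its own estimates. Davidov and Rudas ranked these options by asymptotic variance and concluded that re-estimation always pays. We determine how far this ranking can be taken. First, their two-step estimator can be asymptotically worse than plugging in, by a factor whose supremum is exactly $4/3$. Substituting any other equally precise estimator of the historical parameters cannot lower this factor. Second, we consider a normal sample of size $n$ with unknown covariance, and $q$ historical estimates with known covariance. For risk bounds that hold at all parameter values, we find the exact trade-off between the inflation $a$ of the oracle variance and the fraction $b$ of the possible gain that is forgone. The lower bound covers all estimators and is attained for every $n$ and $q$. It implies $a\ge q(1-\sqrt b)^2/(n-q)$ when $q<n$. When $q\ge n$, no fixed fraction of the gain can be guaranteed. Normal double sampling is also solved, at every ratio of sample sizes.

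## 1. Introduction

Many studies borrow parameter values from earlier work. A trial may take a baseline mean from a registry, a survey may be calibrated to published averages, and an epidemic model may import contact rates. Often the new data also carry information about the borrowed parameters. The analyst must then decide whether to re-estimate them, and how.

Davidov and Rudas (2020), henceforth DR, compare four strategies:

- ignoring the historical estimates, with asymptotic variance $\Upsilon$;
- plugging them into an estimating equation (a Type I analysis), with variance $A$;
- pooling them with current estimates before plugging in, with variance $B$;
- using them in a regression adjustment, with variance $C$.

Theorems 3.3 and 3.5 of DR state that $B\preceq A$ and $C\preceq\Upsilon$ in the Loewner order. Their Remark 4 warns that the adjustment can do harm in small samples, because the regression matrix must be estimated.

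We ask which guarantees of this kind are possible. We first find all bounds on $B$ that are nonnegative combinations of $C$, $A-C$ and $\Upsilon-C$. The inequality $B\preceq A$ is not among them, and its sharp replacement is $B\preceq\frac43A$. Our main result then answers the same question for arbitrary estimators in finite normal samples. It gives an explicit curve that no estimator can cross and that a simple estimator attains.

Several related facts are known. The variance of a two-step estimator contains a covariance term (Murphy and Topel, 1985), and a more precise nuisance value can give a less precise final estimate (Henmi and Eguchi, 2004; Lok, 2021). Hu et al. (2022) found the asymptotic efficiency bound for combining individual data with summary statistics. Our large-sample contribution is the sharp size of the loss and a proof that it is unavoidable.

In finite normal samples, estimating $q$ regression coefficients inflates the variance by $(n-2)/(n-q-2)$ (Rao, 1967; Lavenberg and Welch, 1981). See Tamhane (1978) for double sampling. Mani et al. (2026) give exact finite-sample variances for particular prediction-powered estimators. Least squares is minimax for prediction (Stein, 1960; Mourtada, 2022), which in essence gives the endpoint $b=0$ of our curve. The closest work to the rest of the curve is Dicker (2011, 2013). Among linearly equivariant predictors, he shows that scalar shrinkage is asymptotically optimal, and that nontrivial prediction is impossible when the dimension exceeds the sample size. Our bound requires neither equivariance nor a limit.

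Section 2 sets up the problem and Section 3 states the results. Examples follow in Section 4 and a discussion in Section 5. Proofs are deferred to the Appendix.

## 2. Notation and formulation

Let $\omega=(\theta,\eta)\in\mathbb R^{p}\times\mathbb R^q$ with $p,q\ge1$. The current study, of size $n$, yields $\tilde\omega=(\tilde\theta,\tilde\eta)$. Historical studies of total size $m$ yield an independent estimate $\hat\eta$. As in DR, $n/m\to\rho\in(0,\infty)$ and

$$\sqrt n(\tilde\omega-\omega)\Rightarrow X\sim\mathcal N(0,\Upsilon),\qquad \sqrt n(\hat\eta-\eta)\Rightarrow X_H\sim\mathcal N(0,H),\qquad H=\rho\Sigma,$$

with $\Upsilon$ and $\Sigma$ positive definite.

Let $\theta(\eta^*)$ solve the estimating equation $\Psi(\theta,\eta^*)=0$, so that $\tilde\theta=\theta(\tilde\eta)$. We assume the usual expansion for $\sqrt n$-consistent $\eta^*$,

$$\theta(\eta^*)=\tilde\theta+G(\eta^*-\tilde\eta)+o_p(n^{-1/2}),\qquad G=-D_\theta^{-1}D_\eta, \tag{1}$$

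where $D_\theta$ and $D_\eta$ are the expected derivatives of $\Psi$. Put

$$U=\Upsilon_{\eta\eta},\quad \Omega=U+H,\quad W=U\Omega^{-1},\quad R=\Upsilon_{\theta\eta}U^{-1},\quad J=\begin{pmatrix}G\\ I\end{pmatrix},\quad \Lambda=\begin{pmatrix}R\\ I\end{pmatrix}W .$$

The pooled estimator $\bar\eta=\tilde\eta-W(\tilde\eta-\hat\eta)$ has asymptotic variance $P=(U^{-1}+H^{-1})^{-1}$. To first order, each of the four strategies has the form $\tilde\omega-N(\tilde\eta-\hat\eta)$:

| Strategy | $N$ | Asymptotic variance |
|---|---|---|
| Current data only | $0$ | $\Upsilon$ |
| Type I, $(\theta(\hat\eta),\hat\eta)$ | $J$ | $A$ |
| Two-step, $(\theta(\bar\eta),\bar\eta)$ | $JW$ | $B$ |
| Regression adjustment | $\Lambda$ | $C$ |

Let $Z=X_\eta-X_H$. Since $\mathrm{Cov}(X,Z)=\Lambda\Omega$, the vector $X-\Lambda Z$ is independent of $Z$. Therefore

$$\mathrm{Var}(X-NZ)=C+(\Lambda-N)\,\Omega\,(\Lambda-N)^T. \tag{2}$$

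Thus $A-C$ and $\Upsilon-C$ are the gains available over the two analyses that use no estimated weights. We study guarantees of the form

$$V(a,b_1,b_2)=(1+a)\,C+b_1(A-C)+b_2(\Upsilon-C),\qquad a,b_1,b_2\ge0. \tag{3}$$

Here $a$ inflates the oracle variance $C$, while $b_1$ and $b_2$ measure the gain forgone. The matrices $C$, $A$ and $\Upsilon$ correspond to $(0,0,0)$, $(0,1,0)$ and $(0,0,1)$.

For finite samples we use the *normal model*. The observations $Y_i=(Y_i^\theta,Y_i^\eta)$, $i\le n$, are IID $\mathcal N(\omega,\Upsilon)$, and independently $\hat\eta\sim\mathcal N(\eta,\Sigma/m)$. We set $\rho=n/m$ and let $\tilde\omega$ be the sample mean. The estimating function is

$$\psi=(Y^\theta-\theta)-G(Y^\eta-\eta)$$

for a known matrix $G$. Then (1) is exact, and every triple $(G,\Upsilon,H)$ arises from such a model.

An estimator $\delta$ is any measurable, possibly randomized, function of $(Y_1,\dots,Y_n,\hat\eta)$. Its risk is

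$$M(\delta)=n\,\mathbb E(\delta-\omega)(\delta-\omega)^T .$$

We call $(a,b_1,b_2)$ *attainable* if a single estimator satisfies $M(\delta)\preceq V(a,b_1,b_2)$ for all $\omega$ and all positive definite $\Upsilon$.

## 3. Results

### 3.1 Large samples

By (2), $C\preceq B$, with equality if and only if $G=R$. The first theorem gives the upper bounds.

**Theorem 3.1.** *The inequality $B\preceq V(a,b_1,b_2)$ holds for all $(G,\Upsilon,H)$ if and only if*

$$\frac{(1-w)^2}{b_1}+\frac{w^2(1-w)}{aw+b_2(1-w)}\le1\qquad\text{for all }0<w<1, \tag{4}$$

*where division by zero gives $\infty$. In particular,*

$$B\preceq\tfrac43A,\qquad B\preceq A+\tfrac12C,\qquad B\preceq A+(3-2\sqrt2)\,\Upsilon .$$

*None of the constants $\frac43$, $\frac12$ and $3-2\sqrt2$ can be reduced, and no fixed multiple of $\Upsilon$ bounds $B$.*

**Remark 1.** The proof of Theorem 3.2 of DR treats $\sqrt n\,\Psi(\omega)$ and $\sqrt n(\tilde\eta-\eta)$ as asymptotically independent. Their limiting covariance is $-D_\theta(R-G)U$. It vanishes when both estimating equations are the scores of a correctly specified likelihood, and then $B=C\preceq A$. For general estimating equations it need not vanish, and Theorems 3.2 and 3.3 of DR fail. Section 4.1 gives an example.

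One might try to repair the ordering by pooling differently. For $0<s\le1$, the partial update $\eta_s=\hat\eta+s(\bar\eta-\hat\eta)$ has asymptotic variance

$$P_s=P+(1-s)^2(H-P).$$

No estimator with this precision has a better worst-case guarantee when plugged in.

**Theorem 3.2.** *Let $0<s\le1$.*

*(i) The asymptotic variance of $(\theta(\eta_s),\eta_s)$ is at most $\frac4{4-s}A$ in the Loewner order.*

*(ii) For every $n$ and $\epsilon>0$ there is a normal model with $p=q=1$ and known $(G,\Upsilon,H)$ in which every estimator $\eta^*$ with $\sup_\omega n\,\mathbb E(\eta^*-\eta)^2\le P_s$ satisfies*

$$\sup_\omega\ n\,\mathbb E\{\theta(\eta^*)-\theta\}^2\ge\Big(\frac4{4-s}-\epsilon\Big)A_{\theta\theta}.$$

### 3.2 Finite samples

The regression adjustment avoids this loss asymptotically, but it requires an estimate of $\Lambda$. We now find the exact cost of not knowing $\Lambda$.

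Let $h\sim\mathrm{Beta}(q/2,(n-q)/2)$ if $q<n$, and let $h\equiv1$ if $q\ge n$. Define

$$F(c)=\mathbb E\,\frac{ch}{1+c(1-h)},\qquad a^*(b)=\sup_{c\ge0}\,\{F(c)-cb\,\mathbb Eh\}\in[0,\infty]. \tag{5}$$

**Theorem 3.3.** *Consider the normal model with any $n,m,p,q$ and any known $G$ and $\Sigma$. The triple $(a,b_1,b_2)$ is attainable if and only if*

$$a\ge a^*(b_1+b_2).$$

*This condition remains necessary if the guarantee is required for only one coordinate of $\theta$. Moreover:*

*(i) $a^*(b)=0$ for $b\ge1$, and $a^*(b)>0$ for $b<1$.*

*(ii) If $q\ge n$, then $a^*(b)=\infty$ for every $b<1$.*

*(iii) If $q<n$, then $a^*(b)$ is finite for $b>0$, and for $0\le b\le1$*

$$\frac{q}{n-q}(1-\sqrt b)^2\ \le\ a^*(b)\ \le\ \frac{q}{n-q-2}(1-\sqrt b)^2. \tag{6}$$

*The upper bound requires $n>q+2$, and it is an equality at $b=0$.*

The boundary depends only on $n$ and $q$. In particular, improving on the Type I analysis is exactly as hard as improving on the analysis that ignores history.

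We now describe an optimal estimator for $q<n$ and $0<b=b_1+b_2<1$. An orthogonal (Helmert) transformation of the sample gives residuals $E_1,\dots,E_{n-1}$ that are IID $\mathcal N(0,\Upsilon)$ and independent of $\tilde\omega$. Simulate IID vectors $E_i'\sim\mathcal N(0,H)$ and pair them with these residuals, in the spirit of Scheffé (1943):

$$Z_i=E_i^\eta-E_i'\quad(i<n),\qquad Z_n=\sqrt n(\tilde\eta-\hat\eta).$$

Put

$$\hat\Lambda=\Big(\sum_{i<n}E_iZ_i^T\Big)\Big(\sum_{i<n}Z_iZ_i^T\Big)^{-1},\qquad h=Z_n^T\Big(\sum_{i\le n}Z_iZ_i^T\Big)^{-1}Z_n .$$

The leverage $h$ has the beta law above. Let $c$ solve $F'(c)=bq/n$. The estimator is

$$\delta=\tilde\omega-\Big\{t\hat\Lambda+(1-t)\frac{b_1}{b}J\Big\}(\tilde\eta-\hat\eta),\qquad t=\frac{c(1-h)}{1+c(1-h)}. \tag{7}$$

It relies less on the fitted regression when the discrepancy between the current and historical estimates has high leverage.

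**Remark 2.** Averaging (7) over the simulation gives a nonrandomized estimator with no larger risk. Theorem 3.3 also holds with $\Sigma$ unknown if each block of $\hat\eta$ is the mean of an independent normal sample of size at least $n$ whose sample covariance is reported. By sufficiency, the $E_i'$ can be generated from those reports. For the lower bound, fix $\Sigma$, so that the reports are parameter-free noise.

The hardest cases in Theorem 3.3 have $U$ much larger than $H$. The obstruction persists when the relative precision of the two sources is fixed. In the *double sampling model* the historical study measured the same variables as the current one, so $\Sigma=U$ is unknown, and only $\hat\eta$ is reported.

**Theorem 3.4.** *In the normal double sampling model with any $n,m,p,q$, the triple $(a,0,b)$ is attainable if and only if*

$$(1+\rho)\,a\ \ge\ a^*(b+\rho a).$$

*In particular, the smallest $a$ for which $M(\delta)\preceq(1+a)C$ can be guaranteed is the unique root of $(1+\rho)a=a^*(\rho a)$ when $q<n$. When $q\ge n$ it equals $1/\rho$, and it is attained by ignoring the historical estimate.*

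## 4. Illustrations and numerical results

### 4.1 Change from baseline

Let $\eta$ be a baseline mean and $\theta$ a follow-up mean. Estimate $\theta$ by adding the observed mean change to an estimate of $\eta$, so that $G=1$. Suppose that $U=\Sigma=2$ and $m=2n$. Suppose also that the regression of follow-up on baseline has slope $2$ and residual variance $\sigma^2$.

If the current baseline mean receives weight $k$, then $n$ times the variance of the estimate of $\theta$ is

$$2(1+k)^2+(1-k)^2+\sigma^2 .$$

The Type I analysis has $k=0$, so $A_{\theta\theta}=3+\sigma^2$. Pooling has $k=1/3$, so $B_{\theta\theta}=4+\sigma^2$. The formula in Theorem 3.2 of DR gives $8/3+\sigma^2$ instead. As $\sigma\to0$, pooling raises the variance by a third, and the coverage of a nominal 95% interval based on that formula falls to about 89%.

### 4.2 Many historical parameters

For $n=50$ and $q=16$, Theorem 3.3 gives the following values.

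| Gain forgone, $b$ | 0 | 0.10 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|---|
| $a^*(b)$ is at least | 0.500 | 0.220 | 0.117 | 0.040 | 0.008 |
| $a^*(b)$ is at most | 0.500 | 0.234 | 0.125 | 0.043 | 0.009 |

In double sampling, (6) places the root in Theorem 3.4 between the values of

$$\frac{\kappa}{\big(\sqrt{1+\rho}+\sqrt{\kappa\rho}\big)^2}$$

at $\kappa=q/(n-q)$ and $\kappa=q/(n-q-2)$. With $n=m=50$ and $q=16$, the best possible worst-case ratio to $C$ lies between $1.106$ and $1.112$. The usual double sampling regression estimator has worst-case ratio $1.25$.

The dependence of $t$ on $h$ is essential when $q$ is $n-1$ or $n-2$. There $\mathbb E\{h/(1-h)\}=\infty$, so any constant weight $t\ne0$ in (7) gives infinite risk. Nevertheless $a^*(b)$ is finite for $b>0$. For example, if $n=2$ and $q=1$, then $F(c)=\sqrt{1+c}-1$ and $a^*(b)=(1-b)^2/(2b)$ for $0<b\le1$.

## 5. Summary and discussion

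Re-estimating historical parameters has two possible costs. If the updated estimate is plugged into an unchanged estimating equation, the asymptotic variance can rise by up to a third. If the equation is adapted to the covariance structure, that structure must be learned. Theorems 3.3 and 3.4 give the exact cost of learning it in normal models.

These are worst-case results. The least favourable covariance matrices are badly conditioned, and knowledge such as sparsity or bounded conditioning may allow better guarantees. The theorems concern bounds of the form (3), so they do not exclude a smaller risk at particular parameter values. The finite-sample lower bounds carry over to any model that contains the corresponding normal model, but the matching upper bounds use normality. The exact boundary for other families remains open.

## References

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete* 57, 103–128.

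Davidov, O. and Rudas, T. (2020). On the use of historical estimates. arXiv:2007.01258. Theorem numbers refer to this preprint.

Dicker, L. (2011). Dense signals, linear estimators, and out-of-sample prediction for high-dimensional linear models. arXiv:1102.2952.

Dicker, L. (2013). Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. *Electron. J. Statist.* 7, 1806–1834.

Giri, N., Kiefer, J. and Stein, C. (1963). Minimax character of Hotelling's $T^2$ test in the simplest case. *Ann. Math. Statist.* 34, 1524–1535.

Henmi, M. and Eguchi, S. (2004). A paradox concerning nuisance parameters and projected estimating functions. *Biometrika* 91, 929–941.

Hu, W., Wang, R., Li, W. and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

Lavenberg, S. S. and Welch, P. D. (1981). A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. *Management Sci.* 27, 322–335.

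Lok, J. J. (2021). How estimating nuisance parameters can reduce the variance (with consistent variance estimation). arXiv:2109.02690.

Mani, P., Xu, P., Lipton, Z. and Oberst, M. (2026). No free lunch: non-asymptotic analysis of prediction-powered inference. *ICML*. arXiv:2505.20178.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50, 2157–2178.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Murphy, K. M. and Topel, R. H. (1985). Estimation and inference in two-step econometric models. *J. Bus. Econom. Statist.* 3, 370–379.

Rao, C. R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. *Proc. Fifth Berkeley Symp.* 1, 355–372.

Scheffé, H. (1943). On solutions of the Behrens–Fisher problem, based on the $t$-distribution. *Ann. Math. Statist.* 14, 35–44.

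Stein, C. (1960). Multiple regression. In *Contributions to Probability and Statistics*. Stanford University Press.

Tamhane, A. C. (1978). Inference based on regression estimator in double sampling. *Biometrika* 65, 419–427.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*. North-Holland.

## Appendix: Proofs

### Proof of Theorem 3.1

A linear change of coordinates for $\eta$ transforms $A,B,C,\Upsilon$ by the same congruence. We may therefore assume that $\Omega=I$, $H=\mathrm{diag}(w_j)$ and $U=W=\mathrm{diag}(1-w_j)$, with $0<w_j<1$.

Fix $v\in\mathbb R^{p+q}$, and put $\tau=\Lambda^Tv$ and $\alpha=(\Lambda-J)^Tv$. By (2),

$$v^T(\Upsilon-C)v=\sum_j\tau_j^2,\qquad v^T(A-C)v=\sum_j\alpha_j^2,$$

$$v^T(B-C)v=\sum_j\{w_j\tau_j+(1-w_j)\alpha_j\}^2 .$$

Since $\mathrm{Cov}(v^TX,X_{\eta,j})=\tau_j$, Bessel's inequality gives $v^T\Upsilon v\ge\sum_j\tau_j^2/(1-w_j)$. Hence

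$$v^TCv\ge\sum_j\frac{w_j}{1-w_j}\tau_j^2. \tag{8}$$

By the Cauchy–Schwarz inequality and its equality case, (4) is equivalent to

$$\{w\tau+(1-w)\alpha\}^2\le b_1\alpha^2+\Big(b_2+\frac{aw}{1-w}\Big)\tau^2\quad\text{for all real }\alpha,\tau\text{ and }0<w<1. \tag{9}$$

Summing (9) over $j$ and using (8) proves sufficiency.

For necessity take $p=q=1$; larger dimensions follow by adding independent coordinates. Given $w,\alpha,\tau$, set

$$U=1-w,\quad H=w,\quad R=\frac{\tau}{1-w},\quad G=\tau-\alpha,\quad \Upsilon_{\theta\theta}=R^2U+\sigma^2 .$$

For $v=(1,0)^T$ this realizes $\alpha$ and $\tau$, and $v^TCv=\sigma^2+w\tau^2/(1-w)$. Letting $\sigma\to0$ gives (9).

It remains to evaluate (4) in the stated cases.

- We have $\kappa A=V(\kappa-1,\kappa,0)$. At $\kappa=4/3$ the left side of (4) equals $1-(1-3w)^2/4$. It is strictly decreasing in $\kappa>1$, so smaller $\kappa$ fails at $w=1/3$.
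- For $A+\kappa C=V(\kappa,1,0)$, condition (4) reads $\kappa\ge(1-w)/(2-w)$. The supremum is $1/2$.
- For $A+\kappa\Upsilon=V(\kappa,1,\kappa)$, it reads $\kappa\ge w(1-w)/(2-w)$. The maximum is $3-2\sqrt2$, at $w=2-\sqrt2$.
- For $\kappa\Upsilon=V(\kappa-1,0,\kappa)$, it fails because $b_1=0$. ∎

### Proof of Theorem 3.2

(i) The estimator corresponds to $N=(1-s)J+sJW$. In the notation above, its variance in direction $v$ is

$$v^TCv+\sum_j\{(1-sw_j)\alpha_j+sw_j\tau_j\}^2 .$$

With $\kappa=4/(4-s)$,

$$\frac{(1-sw)^2}{\kappa}+\frac{s^2w(1-w)}{\kappa-1}=1-\frac s4\{1-(4-s)w\}^2\le1 .$$

By Cauchy–Schwarz, the $j$th summand is at most $\kappa\alpha_j^2+(\kappa-1)w_j\tau_j^2/(1-w_j)$. By (8), the variance is at most $\kappa\,v^TAv$.

(ii) Let $w=1/(4-s)$. Take $U=1-w$, $H=w$, $G=1$, $R=2$ and $\Upsilon_{\theta\theta}=4U+\sigma^2$. Then $A_{\theta\theta}=1+\sigma^2$ and $P_s=w(1-w)+(1-s)^2w^2$.

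Restrict attention to the line $\theta=2\eta$, indexed by $\nu=\sqrt n\,\eta$. Write $X_\eta=\sqrt n(\tilde\eta-\eta)$, $X_H=\sqrt n(\hat\eta-\eta)$ and $e=\sqrt n(\eta^*-\eta)$. Put

$$k_1=\mathbb E(eX_\eta)/U,\qquad k_2=\mathbb E(eX_H)/H .$$

The law of $Y_i^\theta-2Y_i^\eta$ is constant along the line, so the score for $\nu$ is $X_\eta/U+X_H/H$. Differentiating under the integral in this exponential family gives

$$\frac{d}{d\nu}\mathbb Ee=k_1+k_2-1 .$$

Since $\mathbb Ee$ is bounded, this derivative tends to zero along some sequence of values of $\nu$.

Bessel's inequality gives $k_1^2U+k_2^2H\le P_s$. Along a subsequence, therefore, $(k_1,k_2)\to(k,1-k)$ with

$$w(1-w)+(k-w)^2=k^2U+(1-k)^2H\le P_s .$$

It follows that $k\ge sw$.

Finally, $\sqrt n\{\theta(\eta^*)-\theta\}=X_\eta+e+\sigma\varepsilon$, where $\varepsilon$ is standard normal and independent of $(X_\eta,X_H)$. By Bessel's inequality, its second moment is at least

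$$(1+k_1)^2U+k_2^2H\ \longrightarrow\ 1+2k(1-2w)+k^2 .$$

Since $w\le1/3$, the limit is increasing in $k\ge0$. At $k=sw$ it equals $4/(4-s)$. Taking $\sigma$ small completes the proof. ∎

### Two lemmas

The finite-sample lower bounds use the Hunt–Stein method with the triangular group, as in Giri et al. (1963). The difficulty is that a prior on the standardized regression coefficients makes the responses informative about the unknown covariance. Lemma 1 gives a prior for which the posterior is nevertheless exactly normal. It does not depend on the design, yet it reproduces the design-dependent $g$-prior of Zellner (1986).

Let $q\le n$, and let $\Xi=(\xi_1,\dots,\xi_n)$ be a $q\times n$ standard normal matrix. Write $\Xi=LQ$, where $L$ is lower triangular with positive diagonal and $QQ^T=I_q$. We use the following standard facts (Muirhead, 1982).

- The matrices $L$ and $Q$ are independent.
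- The entries of $L$ are independent, with $L_{jj}\sim\chi_{n-j+1}$ and $L_{ij}\sim\mathcal N(0,1)$ for $i>j$.
- The projection $\Pi=Q^TQ$ is uniformly distributed, so $h=\Pi_{nn}=\xi_n^T(\Xi\Xi^T)^{-1}\xi_n$ has the law used in (5).

**Lemma 1.** *For $q\le n$ and $c>0$ there is a random vector $\beta$, independent of $\Xi$, such that $|\beta|^2\le c$, $\mathbb E|\beta|^2=cq/n$ and $L^T\beta\sim\mathcal N(0,cI_q)$.*

*Proof.* By scaling, take $c=1$. Let $z_1,\dots,z_q$ be independent of each other and of $\Xi$, with $z_j$ distributed as one coordinate of a uniform unit vector in $\mathbb R^{n-j+1}$. For $j=q,q-1,\dots,1$ define

$$\beta_j=z_j\Big(1-\sum_{i>j}\beta_i^2\Big)^{1/2}.$$

Then $|\beta|\le1$, and

$$(L^T\beta)_j=\Big(1-\sum_{i>j}\beta_i^2\Big)^{1/2}L_{jj}z_j+\sum_{i>j}\beta_iL_{ij}.$$

Condition on $z_i$ and on the $i$th column of $L$, for all $i>j$. This fixes $\beta_i$ and $(L^T\beta)_i$ for $i>j$. The variables $L_{jj}z_j$ and $L_{ij}$, $i>j$, remain independent standard normals, and the squares of their coefficients sum to one. So $(L^T\beta)_j$ is conditionally $\mathcal N(0,1)$. Downward induction on $j$ gives $L^T\beta\sim\mathcal N(0,I_q)$. Finally, $q=\mathbb E(\beta^TLL^T\beta)=n\,\mathbb E|\beta|^2$. ∎

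Now let $q$ be arbitrary and fix $0\le\gamma<1$. Consider the following *canonical experiment*. Its parameters are $\mu\in\mathbb R$, $\nu,\beta\in\mathbb R^q$, and a lower triangular matrix $T$ with positive diagonal. Let $\xi_1,\dots,\xi_{n+1}\in\mathbb R^q$ and $\varepsilon_1,\dots,\varepsilon_n\in\mathbb R$ be independent standard normals. One observes

$$T\xi_i\quad(i\le n),\qquad y_i=\beta^T\xi_i+\varepsilon_i\quad(i<n),\qquad u=\nu+\sqrt\gamma\,T\xi_{n+1},\qquad y_n=\mu+r,$$

where

$$r=\sqrt{1-\gamma}\,\beta^T\xi_n+\sqrt\gamma\,\beta^T\xi_{n+1}+\varepsilon_n .$$

**Lemma 2.** *For all $c,\epsilon>0$ there is a compactly supported prior on $(T,\nu,\mu,\beta)$, with $\mathbb E|\beta|^2=c\,\mathbb Eh$, under which every randomized estimator $d$ satisfies*

$$\mathbb E(d-\mu)^2\ge1+\gamma c\,\mathbb Eh+(1-\gamma)F(c)-\epsilon .$$

*Proof.* If $q>n$, take $T=\mathrm{BlockDiag}(T_0,I_{q-n})$, and let $\beta$ and $\nu$ vanish outside the first $n$ coordinates. The other coordinates are then parameter-free noise. So we may assume $q\le n$.

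*Step 1: a conditional variance.* Draw $\beta$ as in Lemma 1, and let $O=(Q,y_1,\dots,y_{n-1})$. The vector $L^T\beta$ is independent of $Q$. Given $Q$, therefore,

$$(\beta^T\xi_i+\varepsilon_i)_{i\le n}=Q^TL^T\beta+\varepsilon\sim\mathcal N(0,I+c\Pi).$$

The precision matrix is $I-c\Pi/(1+c)$. The variance of the last coordinate given the others is thus

$$\Big(1-\frac{ch}{1+c}\Big)^{-1}=1+\frac{ch}{1+c(1-h)} .$$

Removing the independent term $\varepsilon_n$ gives $\mathbb E\,\mathrm{Var}(\beta^T\xi_n\mid O)=F(c)$. The last two terms of $r$ have mean zero given $(\beta,\Xi,O)$, so

$$\mathbb E\,\mathrm{Var}(r\mid O)=(1-\gamma)F(c)+\gamma c\,\mathbb Eh+1. \tag{10}$$

*Step 2: truncation.* Let $\ell_k(x)=\min(x^2,k)$ and $v_k(O)=\inf_x\mathbb E\{\ell_k(r+x)\mid O\}$. We claim that $v_k(O)$ increases to $\mathrm{Var}(r\mid O)$.

The sequence is increasing and bounded by this variance. Near-minimizers $x_k$ must stay bounded, since otherwise Fatou's lemma would make the limit infinite. Fatou's lemma along a convergent subsequence of $x_k$ then proves the claim. By monotone convergence, we can fix $k$ such that $\mathbb Ev_k(O)$ is within $\epsilon/2$ of (10).

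*Step 3: a nearly invariant prior.* The triples $g=(T,\nu,\mu)$ form a solvable Lie group under

$$(T,\nu,\mu)(T',\nu',\mu')=(TT',\ \nu+T\nu',\ \mu+\mu').$$

Such a group is amenable and so has Reiter's property (see Bondar and Milnes, 1981). That is, for every compact set $S$ and every $\epsilon'>0$, there is a random element $g$ such that the laws of $gs$ and $g$ are within $\epsilon'$ in total variation for all $s\in S$. By truncation, its law may be taken to have compact support.

Put $s=(L,\sqrt\gamma\,\xi_{n+1},r)$. Then $gs=(TL,u,y_n)$, so all observations are functions of $(gs,O)$. The law of $(s,O)$ does not involve $g$. Choose $S$ so that $\mathbb P(s\notin S)\le\epsilon/(4k)$. Draw $g$ as above, independently of $(s,O)$, with $\epsilon'=\epsilon/(4k)$. The laws of $(gs,s,O)$ and $(g,s,O)$ are then within $\epsilon/(2k)$ in total variation.

Condition on any randomization used by $d$. We have

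$$d-\mu=(d-y_n)+r=\phi(gs,O)+r$$

for a measurable function $\phi$. Therefore

$$\mathbb E(d-\mu)^2\ \ge\ \mathbb E\,\ell_k\{\phi(gs,O)+r\}\ \ge\ \mathbb E\,\ell_k\{\phi(g,O)+r\}-\frac\epsilon2\ \ge\ \mathbb Ev_k(O)-\frac\epsilon2 .$$

The last step uses the independence of $g$ and $(r,O)$. Step 2 now gives the result. ∎

### Proof of Theorem 3.3

Write $b=b_1+b_2$.

*Necessity.* Take the canonical experiment with $\gamma=0$, so that $u=\nu$, and fix a constant $\lambda>0$. We build data from the normal model as follows.

- The Helmert residuals of the first $\theta$-coordinate and of the $\eta$-coordinates are $\lambda^2y_i$ and $\lambda T\xi_i$, for $i<n$.
- The means are given by $\sqrt n\,\tilde\theta_1=\lambda^2y_n$ and $\sqrt n\,\tilde\eta=\lambda(u+T\xi_n)$.
- The other $\theta$-coordinates are independent standard normal noise.
- The historical estimate is $\lambda u/\sqrt n$ plus independent $\mathcal N(0,\Sigma/m)$ noise.

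These data follow the normal model with $\theta_1=\lambda^2\mu/\sqrt n$ and $\eta=\lambda\nu/\sqrt n$. Let $G_1$ be the first row of $G$. Direct calculation gives

$$\frac{\Upsilon_{11}}{\lambda^4}=1+|\beta|^2,\qquad \frac{A_{11}}{\lambda^4}=1+\Big|\beta-\frac{T^TG_1^T}{\lambda}\Big|^2+\frac{G_1HG_1^T}{\lambda^4}.$$

The first row of $R$ is $R_1=\lambda\beta^TT^{-1}$, and $C_{11}=\lambda^4+R_1PR_1^T$ with $P\preceq H$. Hence

$$1\le\frac{C_{11}}{\lambda^4}\le1+\frac{\beta^TT^{-1}HT^{-T}\beta}{\lambda^2}.$$

As $\lambda\to\infty$, it follows that $V(a,b_1,b_2)_{11}/\lambda^4\to1+a+b|\beta|^2$, uniformly on the support of the prior in Lemma 2.

Suppose $\delta_1$ satisfies the guarantee for $\theta_1$. Apply Lemma 2 to $d=\sqrt n\,\delta_1/\lambda^2$. Letting $\lambda\to\infty$ and then $\epsilon\to0$ gives

$$a+cb\,\mathbb Eh\ge F(c).$$

This holds for every $c>0$, so $a\ge a^*(b)$.

*Properties of $a^*$.* We have $F(c)\le c\,\mathbb Eh$ and $F'(0)=\mathbb Eh$, which gives (i). If $q\ge n$, then $F(c)=c$, which gives (ii).

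Let $q<n$, and let $t$ be as in (7). The function $F$ is concave. Its derivative $F'(c)=\mathbb E\{h(1-t)^2\}$ decreases continuously from $q/n$ to $0$. For $0<b<1$, the supremum in (5) is therefore attained where $F'(c)=bq/n$. At that point

$$b=\frac nq\,\mathbb E\{h(1-t)^2\},\qquad a^*(b)=F(c)-cF'(c)=\mathbb E\,\frac{t^2h}{1-h}<\infty. \tag{11}$$

By monotone convergence, $a^*(0)=\mathbb E\{h/(1-h)\}$. This equals $q/(n-q-2)$ if $n>q+2$ and is infinite otherwise.

The integrand defining $F$ is convex in $h$. With $x=1+c(1-q/n)$, Jensen's inequality gives

$$F(c)-\frac{cbq}{n}\ \ge\ \frac q{n-q}\Big(1+b-\frac1x-bx\Big).$$

Taking the supremum over $x\ge1$ gives the lower bound in (6). For the upper bound, note that

$$\frac{ch}{1+c(1-h)}=\min_{t'}\Big\{\frac{t'^2h}{1-h}+ch(1-t')^2\Big\}.$$

Insert $t'=1-\sqrt b$ and take expectations. This proves (iii).

*Sufficiency.* Put $N_0=(b_1/b)J$, with $N_0=0$ if $b=0$. By (2) and convexity,

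$$b\,(\Lambda-N_0)\Omega(\Lambda-N_0)^T\preceq b_1(A-C)+b_2(\Upsilon-C). \tag{12}$$

If $b\ge1$, the estimator $\tilde\omega-N_0(\tilde\eta-\hat\eta)$ satisfies the guarantee, by (2) and (12).

If $b<1$ and $a\ge a^*(b)$, then $q<n$. Use (7), with $t\equiv1$ when $b=0$; the two expectations in (11) then equal $0$ and $a^*(0)$. Write $E_n=\sqrt n(\tilde\omega-\omega)$. The pairs $(E_i,Z_i)$, $i\le n$, are IID. The vectors $E_i-\Lambda Z_i$ are IID $\mathcal N(0,C)$ and independent of all the $Z_i$. We have

$$\sqrt n(\delta-\omega)=(E_n-\Lambda Z_n)-t(\hat\Lambda-\Lambda)Z_n+(1-t)(\Lambda-N_0)Z_n. \tag{13}$$

Given $Z_1,\dots,Z_n$, the third term is constant. The first two terms are independent and centred, with covariances $C$ and

$$t^2\,Z_n^T\Big(\sum_{i<n}Z_iZ_i^T\Big)^{-1}Z_n\;C=\frac{t^2h}{1-h}\,C .$$

To evaluate the third term, put $\xi_i=\Omega^{-1/2}Z_i$. By rotation invariance, $\mathbb E\{(1-t)^2\xi_n\xi_n^T\}$ is a multiple of $I_q$. In the polar decomposition of $\Xi$ we have $\xi_n=(\Xi\Xi^T)^{1/2}v$, where $v$ is independent of $\Xi\Xi^T$ and $|v|^2=h$. Since $\mathbb E\,\Xi\Xi^T=nI_q$, the trace of that expectation is $n\,\mathbb E\{h(1-t)^2\}=qb$. Hence

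$$\mathbb E\{(1-t)^2Z_nZ_n^T\}=b\,\Omega .$$

Together with (11) and (12), this gives

$$M(\delta)=\{1+a^*(b)\}\,C+b\,(\Lambda-N_0)\Omega(\Lambda-N_0)^T\preceq V(a,b_1,b_2).\qquad ∎$$

### Proof of Theorem 3.4

Let $\gamma=\rho/(1+\rho)$, $b'=b+\rho a$ and $\Delta=\mathrm{BlockDiag}(\Upsilon_{\theta\theta}-RUR^T,\,0)$. Since $H=\rho U$, we have $W=(1-\gamma)I$ and $C=\Delta+\rho(\Upsilon-C)$. Therefore

$$V(a,0,b)=C+a\Delta+b'(\Upsilon-C). \tag{14}$$

*Necessity.* Use the canonical experiment with this $\gamma$. Take $(y_i,T\xi_i)$, $i<n$, as the Helmert residuals, add noise for the other $\theta$-coordinates, and set

$$\sqrt n\,\tilde\theta_1=y_n,\qquad \sqrt n\,\tilde\eta=u+\sqrt{1-\gamma}\,T\xi_n,\qquad \sqrt n\,\hat\eta=u-\sqrt{\rho\gamma}\,T\xi_n .$$

Because $\rho(1-\gamma)=\gamma$, the last two vectors are independent, with covariances $TT^T$ and $\rho\,TT^T$. Also $y_n=\mu+\beta^TT^{-1}(\sqrt n\,\tilde\eta-\nu)+\varepsilon_n$. So these are double sampling data with $\sqrt n\,\theta_1=\mu$ and

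$$\Delta_{11}=1,\qquad C_{11}=1+\gamma|\beta|^2,\qquad(\Upsilon-C)_{11}=(1-\gamma)|\beta|^2 .$$

Lemma 2 and (14) give

$$a+(1-\gamma)\,cb'\,\mathbb Eh\ge(1-\gamma)F(c)\qquad\text{for all }c>0 .$$

This says that $(1+\rho)a\ge a^*(b')$.

*Sufficiency.* If $b'\ge1$, then $\tilde\omega$ satisfies the guarantee, by (14). Otherwise the condition forces $q<n$ and $b'>0$.

In that case put $Z_i=\sqrt{1+\rho}\,E_i^\eta$ for $i<n$, so that $Z_1,\dots,Z_n$ are again IID $\mathcal N(0,\Omega)$. Let $\hat\Lambda$ be $1-\gamma$ times the least squares coefficient of $E_i$ on $E_i^\eta$, $i<n$. Use (7) with $b_1=0$, choosing $c$ to solve $F'(c)=b'q/n$.

Decomposition (13) holds with $N_0=0$. The conditional covariance of its middle term is now $(1-\gamma)\,t^2h(1-h)^{-1}\Delta$. The same calculation as before gives

$$M(\delta)=C+(1-\gamma)\,a^*(b')\,\Delta+b'(\Upsilon-C)\preceq V(a,0,b).$$

Finally, let $b=0$. If $q<n$, then $a^*$ is finite, convex and nonincreasing on $(0,\infty)$, with $a^*(0+)>0$ and $a^*(1)=0$. So $(1+\rho)a=a^*(\rho a)$ has a unique root, and this root is the smallest attainable $a$. If $q\ge n$, the condition reduces to $\rho a\ge1$, and $\tilde\omega$ attains it. ∎
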